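# About Uniform Convergence of Parametric Sum of Squares Relaxations: Arbitrarily Slow Rates and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider polynomial optimization problems that contain a ball constraint and depend polynomially on a parameter from a compact set. For each single parameter, the error of the sum of squares relaxation of order $k$ is bounded by a negative power of $k$. We show that the largest error over all parameters obeys no such law. It can tend to zero more slowly than any prescribed non-increasing null sequence, and integer coefficients suffice if the sequence is computable. For rational data, its possible limits are exactly the nonnegative reals that are computable from above, and deciding whether the limit is zero is $\Pi^0_2$-complete. This holds for Schmüdgen's and for Putinar's relaxations. The examples have four parameters, a linear objective, quadratic equations and inequalities, and a fixed but large number of variables. Each of their members is solved exactly at a finite order. Their optimal value functions are discontinuous; for a continuous one, convergence is always uniform.

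Keywords: parametric optimization, Positivstellensatz, uniform convergence, undecidability

## 1 Introduction

The relaxations of Lasserre (2001) and Parrilo (2000) bound the minimum of a polynomial on a semi-algebraic set from below by the values of semi-definite programs. Their convergence rests on the Positivstellensätze of Schmüdgen (1991) and Putinar (1993). Our subject is their behaviour on a whole family of problems

$$f^*(p)=\min_{x\in K(p)}f(x,p),\qquad K(p)=\{x\in\mathbb R^n\mid g_1(x,p)\ge0,\dots,g_m(x,p)\ge0\},\tag{1}$$

where $f,g_i$ are polynomials and $p$ runs through a compact semi-algebraic set $P$. We always assume that $g_1=1-X_1^2-\dots-X_n^2$ and that no $K(p)$ is empty. Let $T_k(p)$ be the set of polynomials

$$\sum_{S\subset\{1,\dots,m\}}\sigma_S\prod_{i\in S}g_i(X,p)\tag{2}$$

in which each $\sigma_S$ is a sum of squares and each summand has degree at most $k$. The relaxation of order $k$ and its uniform error are

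$$f_k^*(p)=\sup\{\rho\mid f(X,p)-\rho\in T_k(p)\},\qquad \Delta_k=\sup_{p\in P}\big(f^*(p)-f^*_k(p)\big).\tag{3}$$

For a fixed parameter the error is well understood. Schweighofer (2004) bounded it by a negative power of $k$. For later bounds of this kind, including Putinar's relaxations, see Baldi et al. (2025), Blomenhofer et al. (2026) and Zhao and Gan (2026). Their constants depend on the constraints, so they do not control $\Delta_k$.

Less is known when the parameter varies. Lasserre (2010) approximates $f^*$ almost uniformly by a related hierarchy. Renner (2012) states that $\Delta_k=O(1/k)$ for every family. That statement is incorrect, as a univariate example at the end of section 2 shows. Scheiderer (2011) and Henrion et al. (2024) found families in which the first exact order is unbounded. For single problems, Vargas (2024) proved that finite convergence cannot be recognized in polynomial time unless P = NP.

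This leaves two questions: which families converge uniformly, and how fast do they converge? For semi-algebraic data one would expect a decidable criterion and a power rate. We show that neither exists. Both results come from a universality theorem, which lets an arbitrary program prescribe where the relaxations fail and up to which order.

Two known ideas enter the proof. One is that Euler operators translate Diophantine equations into linear differential equations, see Denef and Lipshitz (1984) and Abramov and Petkovšek (2012). The other is that a representation of a bounded polynomial can only have bounded summands. It underlies the work of Schweighofer (2003) and Plaumann and Scheiderer (2012) on rings of bounded polynomials. Our contribution is a family whose relaxations measure the *size* of the polynomial solutions of a differential system with parameters. We use it to impose infinitely many inequalities with finitely many parameters.

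Renner's question came from generalized Nash equilibria. Couzoudis and Renner (2013) replace each player's problem by a relaxation whose parameters are the strategies of the other players. One order then has to serve for all parameters. Our results show that such an order cannot be bounded in terms of the accuracy, the dimensions, the degrees and the size of the coefficients, even if uniform convergence is known.

## 2 Main result

We fix the following terminology.

- $|x|$ is the Euclidean norm. For a polynomial or a tuple of polynomials $h$, $\|h\|$ is the sum of the absolute values of all coefficients.
- $\Sigma[X]$ is the set of sums of squares in $\mathbb R[X]$. An equation $h=0$ stands for the two constraints $\pm h\ge0$.
- A *family* consists of the data in (1), with the assumptions made there. It is *rational* if $f$, the $g_i$ and the description of $P$ have rational coefficients.
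- A real number is *computable from above* if it is the limit of a computable non-increasing sequence of rationals.
- $Q_k(p)\subset T_k(p)$ consists of the sums (2) that only use sets $S$ with at most one element.

All our certificates lie in $Q_k(p)$, and all our lower bounds are proved for $T_k(p)$. So statements 2 to 6 also hold for Putinar's relaxations, in which $Q_k(p)$ replaces $T_k(p)$ in (3).

For comparison, here is the behaviour at one parameter.

**Theorem 1.** (Schweighofer, 2004) *For every family and every $p\in P$ there is $c>0$ with $f^*(p)-f^*_k(p)=O(k^{-1/c})$.*

Taking a supremum over three parameters changes the picture completely.

**Theorem 2.** *For every $r\ge1$ there are polynomials*

$$g_1,\dots,g_m\in\mathbb Z[X_1,\dots,X_n,e,\theta_1,\dots,\theta_r,\xi,\delta,\eta]$$

*of degree at most two in $X$, with $g_1=1-|X|^2$ and with $X=0$ always feasible, that have the following property.*

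*Let $c_0,c_1,\dots\in\mathbb Q[\theta]$ be a computable sequence, and put*

$$F_k=\{\theta\in[0,1]^r\mid c_0(\theta)\ge0,\dots,c_k(\theta)\ge0\},\qquad F=\bigcap_kF_k .$$

*From a program for the sequence one can compute a value $e\in\mathbb N$ such that, for $f=X_1$, $p=(\theta,\xi,\delta,\eta)\in P=[0,1]^{r+3}$ and*

$$E_k(\theta)=\sup_{(\xi,\delta,\eta)\in[0,1]^3}\big(f^*(p)-f_k^*(p)\big),$$

*the following hold.*

*(a) For $k\ge2$ we have $0\le E_k\le 1$ everywhere, and $E_k=1$ on $F_k$.*

*(b) For every compact set $Z\subset[0,1]^r\setminus F$ there is $k$ with $E_k=0$ on $Z$.*

*(c) For every single $p\in P$ there is $k$ with $f-f^*(p)\in Q_k(p)$.*

So $E_k$ converges pointwise to the indicator function of $F$. This set need not be semi-algebraic. Cantor's middle third set is a possible choice.

To draw conclusions about $\Delta_k$, we replace the objective by $f=\theta_1X_1$. This multiplies $f^*$ and $f_k^*$ by $\theta_1$ and preserves (c). For $k\ge 2$ we get

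$$\Delta_k=\sup_\theta\ \theta_1E_k(\theta).\tag{4}$$

**Corollary 3.** *(i) Given a computable non-increasing sequence of rationals $\varepsilon_k\in[0,1]$, one can compute a family over $[0,1]^4$ with integer coefficients such that*

$$\Delta_k\ge\varepsilon_k\ \text{ for all }k\ge2,\qquad \lim_k\Delta_k=\lim_k\varepsilon_k .$$

*(ii) A real number equals $\lim_k\Delta_k$ for some rational family if and only if it is nonnegative and computable from above.*

*Proof.* (i) Take $r=1$ and $c_k=\varepsilon_k-\theta_1$. Then $F_k=[0,\varepsilon_k]$, so (a) and (4) give $\Delta_k\ge\varepsilon_k$. If $t>\lim\varepsilon_k$, then (b), applied to $\{\theta_1\in[0,1]\mid \theta_1\ge t\}$, gives $\Delta_k\le t$ for large $k$.

(ii) Sufficiency follows from (i) after multiplying the objective by an integer. Conversely, take a rational family. The $\Delta_k$ are non-increasing, and they are finite for large $k$ by lemma 9 below. For rational $t$, the statement $\Delta_k\le t$ is a first order sentence about the reals. It is therefore decidable by Tarski's theorem. So for all large $k$ we can compute a rational upper bound within $1/k$ of $\Delta_k$. The running minima of these bounds decrease to $\lim\Delta_k$. $\square$

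In particular, the limiting error of a family with integer coefficients can be a non-computable number.

**Corollary 4.** *The problem of deciding whether a rational family satisfies $\Delta_k\to0$ is $\Pi^0_2$-complete. It remains so for $P=[0,1]^4$, an objective linear in $X$, constraints of degree at most two in $X$, and suitable fixed $n$ and $m$.*

*Proof.* The condition reads $\forall j\,\exists k:\Delta_k\le1/j$, and we have just seen that the inner statement is decidable. For hardness, take a program and let $j_k$ count the different numbers that it prints in its first $k$ steps. Whether $j_k\to\infty$ is a $\Pi_2^0$-complete problem (Soare, 1987). Now apply corollary 3(i) with $\varepsilon_k=1/(1+j_k)$. $\square$

Thus the problem is strictly harder than the halting problem. Neither uniform convergence nor its failure can be characterized by the existence of a finite, mechanically checkable certificate.

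With one real coefficient, even the computability restriction on the rate disappears.

**Theorem 5.** *There is a list of polynomials $f,g_1,\dots,g_m$ with integer coefficients in $X$, $p\in[0,1]^4$ and one further variable $\tau$, where $f$ is linear and the $g_i$ are at most quadratic in $X$, with the following property. For every non-increasing sequence $\varepsilon_k\to0$ in $[0,1]$ there is a value $\tau\in[0,1/3]$ for which they form a family with*

$$\Delta_k\to0\qquad\text{and}\qquad\Delta_k\ge\varepsilon_k\ \text{ for all }k\ge2 .$$

*Proof.* For a binary word $d=d_1\cdots d_\ell$, let $x(d)=\sum_id_i4^{-i}$ and $n(d)=1+\sum_id_i$. Put

$$c_d=\frac1{n(d)}-\theta_1\Big[1-4\cdot16^{\ell}\big(\theta_2-x(d)\big)^2\Big].$$

List the words by increasing length, starting with the empty word as number $0$. Word number $k$ then has length at most $k$. Apply theorem 2 with $r=2$ to this sequence, take $f=\theta_1X_1$ and fix $\theta_2=\tau$. Then (4) holds with the supremum taken over $\theta_1$.

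Let $\tau=\sum_{i\ge1}\tau_i4^{-i}$ with $\tau_i\in\{0,1\}$. We choose infinitely many digits equal to one, but so sparsely that $n(\tau_1\cdots\tau_k)\,\varepsilon_k\le1$ for all $k$.

If $d$ is an initial segment of the digits, then $|\tau-x(d)|\le4^{-\ell}/3$, and the square bracket lies in $[5/9,1]$. Otherwise $|\tau-x(d)|\ge2\cdot4^{-\ell}/3$, and the bracket is negative. It follows that $(\varepsilon_k,\tau)\in F_k$, so $\Delta_k\ge\varepsilon_k$.

It also follows that $(\theta_1,\tau)\in F$ forces $\theta_1\le9/(5n(d))$ for all initial segments $d$, hence $\theta_1=0$. For any $t\in(0,1]$ we can therefore apply (b) to $[t,1]\times\{\tau\}$. This gives $\Delta_k\le t$ for large $k$. $\square$

The following elementary statement shows what can be kept of the claim in Renner (2012).

**Proposition 6.** *If $f^*$ is continuous on $P$, then $\Delta_k\to0$. The converse holds if for every $p\in P$ there is an $x$ with $g_i(x,p)>0$ for all $i$.*

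*Proof.* Let $f^*$ be continuous, and fix $p_0\in P$ and $\varepsilon>0$. Putinar's theorem gives sums of squares $\sigma_i$ such that

$$f(X,p)-f^*(p_0)+\varepsilon-\sigma_0-\sum_i\sigma_ig_i(X,p)$$

vanishes for $p=p_0$. For $p$ near $p_0$, this polynomial has bounded degree and norm at most $\varepsilon$. By lemma 9 there is one $k$ with $f_k^*(p)\ge f^*(p_0)-2\varepsilon\ge f^*(p)-3\varepsilon$ on a neighbourhood of $p_0$. Finitely many such neighbourhoods cover $P$.

For the converse, let $p_j\to p_0$ and $f^*(p_j)\to t$. Minimizers accumulate in $K(p_0)$, so $f^*(p_0)\le t$. Choose $k$ with $\Delta_k<\varepsilon$ and write $f(X,p_j)-f^*(p_j)+\varepsilon$ in the form (2). On a small closed ball where all $g_i(\cdot,p_0)$ are positive, the $\sigma_S$ stay bounded as $j\to\infty$. They have bounded degree, so they converge along a subsequence. The limiting identity gives $f^*(p_0)\ge t-\varepsilon$. $\square$

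For example, take $n=1$, $P=[0,1]$, $f=X^2$ and $g_2=(X^2+p)(4X^2-1)$. The point $3/4$ is always strictly feasible, while $f^*(0)=0$ and $f^*(p)=1/4$ for $p>0$. So convergence is not uniform, contrary to theorem 5 of Renner (2012). The gap there lies in the quoted bound for Pólya's theorem. That bound omits the size of the coefficients, and could be made arbitrarily small by scaling the form.

## 3 Proof of main theorem

### 3.1 Preliminaries

We use the theorem of Davis, Putnam, Robinson and Matiyasevich, applied to a universal computably enumerable set.

**Theorem 7.** (Matiyasevich, 1993) *For every $l$ there are $N\ge l$ and $U\in\mathbb Z[e,n_1,\dots,n_N]$ with the following property. From a program that enumerates $W\subset\mathbb N^l$, one can compute $e\in\mathbb N$ such that $W$ is the projection of $\{\mathbf n\in\mathbb N^N\mid U(e,\mathbf n)=0\}$ to the first $l$ coordinates.*

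We also need a degree bound for ideal membership that is independent of the coefficients.

**Theorem 8.** (Hermann, 1926) *For all $n,m,D$ there is $D'$ with the following property. If $h,h_1,\dots,h_m\in\mathbb R[X_1,\dots,X_n]$ have degree at most $D$ and $h\in\langle h_1,\dots,h_m\rangle$, then $h=\sum_iu_ih_i$ with $\deg u_i\le D'$.*

The last facts are standard.

**Lemma 9.** *(i) The set $\Sigma[X]+\Sigma[X](1-|X|^2)$ contains every $1-X^{2\gamma}$. For each $h\in\mathbb R[X]$ it contains $\|h\|\pm h$, with summands of degree at most $2\deg h$.*

*(ii) A polynomial in $\mathbb R[t]$ that is nonnegative on $[0,b]$, where $b>0$, is a combination of $1$, $t$, $b-t$ and $t(b-t)$ with sums of squares as coefficients.*

*Proof.* For (i), use induction with $1-X_i^2X^{2\gamma}=(1-X^{2\gamma})+X^{2\gamma}(1-X_i^2)$. Then use $2(1\pm X^\gamma)=(1\pm X^\gamma)^2+(1-X^{2\gamma})$. Part (ii) is the Markov–Lukács theorem. $\square$

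### 3.2 Main part

A *differential system* with parameters $\pi$ is a system

$$\sum_{i=1}^IL_{ji}v_i=\kappa_j\quad(j=1,\dots,J),\qquad L_{ji}=\sum_{|\gamma|\le d}\lambda_{ji\gamma}(y,\pi)\,\partial_y^\gamma,\tag{5}$$

for unknown polynomials $v_1,\dots,v_I\in\mathbb R[y_1,\dots,y_N]$. Here $\lambda_{ji\gamma}\in\mathbb Q[y,\pi]$, $\kappa_j\in\mathbb Q$ and $d\ge1$, and $|\gamma|$ is the sum of the entries of the multi-index $\gamma$. For a real value of $\pi$, let $\nu_D(\pi)$ be the least norm $\|v\|$ of a solution of degree at most $D$. If there is none, put $\nu_D(\pi)=\infty$.

The central lemma builds relaxations that detect whether $\nu_D(\pi)$ is large.

**Lemma 10.** *For every system (5) there are an integer $C\ge1$ and constraints $g_1,\dots,g_m\in\mathbb Z[X,\pi,\eta]$ of degree at most two in $X$, with $g_1=1-|X|^2$ and $0\in K(\pi,\eta)$, such that the following hold for $f=X_1$.*

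*(i) We always have $X_1+1\in Q_2(\pi,\eta)$, and $f^*(\pi,0)=-1$. For $\eta>0$ we have $f^*(\pi,\eta)=0$, and $X_1\in Q_k(\pi,\eta)$ for some $k$ depending on $\pi,\eta$.*

*(ii) For every $D$ there is $k$ such that $X_1\in Q_k(\pi,\eta)$ whenever $\nu_D(\pi)\le D$ and $\eta>0$.*

*(iii) For every $k$ and every $\rho>-1$ there is a number $B$ such that, if $\nu_{Ck}(\pi)>B$, then $X_1-\rho\notin T_k(\pi,\eta)$ for some $\eta\in(0,1]$.*

The variable $X_1$ will stand for $q=\hat a^2+\hat b^2$, in an algebra that need not contain $\hat a$ and $\hat b$. A solution of (5) provides substitutes for these two elements. Without one, a certificate sees only rotation invariant functions of $(\hat a,\hat b)$, and so it cannot exclude the value $q=-1$.

*Proof. Step 1: the algebra.* Let

$$R_0=\mathbb Q[\pi,a,b,y],\qquad R=R_0[a',b',y',w,z],$$

where $a,b,a',b'$ are single variables and $y',w,z$ have $N,I,J$ entries. We call $a',b',y',w,z$ the fibre variables. For $h\in R$, let $[h]\in R_0$ be the result of setting them to zero. Define $R_0$-linear maps $R\to R_0$ by

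$$\begin{aligned}\Lambda_\gamma h&=[\partial_{y'}^\gamma h]&&(1\le|\gamma|\le d),\\ \Lambda_jh&=\sum_{i}\sum_{|\gamma|\le d}\lambda_{ji\gamma}[\partial_{y'}^\gamma\partial_{w_i}h]-\kappa_j\big(a[\partial_{b'}h]-b[\partial_{a'}h]\big)+[\partial_{z_j}h]&&(1\le j\le J).\end{aligned}$$

Let $A$ be their common kernel. If all $\Lambda_\gamma$ vanish on $h$ and $\tilde h$, then Leibniz's rule gives

$$\Lambda_\gamma(h\tilde h)=0,\qquad\Lambda_j(h\tilde h)=[h]\Lambda_j\tilde h+[\tilde h]\Lambda_jh .$$

So $A$ is an $R_0$-subalgebra of $R$. It contains the ideal $\langle w,z\rangle^2$ and all monomials of degree at least $d+2$ in the fibre variables.

The elements $y'^\gamma/\gamma!$ and $z_j$ are dual to the maps $\Lambda_\gamma$ and $\Lambda_j$. Hence

$$\Pi h=h-\sum_{1\le|\gamma|\le d}(\Lambda_\gamma h)\frac{y'^\gamma}{\gamma!}-\sum_j(\Lambda_jh)z_j$$

is an $R_0$-linear projection onto $A$. Every monomial of degree at least $d+2$ is a product of monomials with degrees between $d+2$ and $2d+3$. So $A$ is generated over $\mathbb Q[\pi]$ by $a,b,y$ and the $\Pi\mu$, where $\mu$ runs through the fibre monomials of degrees $1,\dots,2d+3$.

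Put $\hat a=a+a'$, $\hat b=b+b'$, $\hat y=y+y'$ and

$$q=\hat a^2+\hat b^2,\qquad G=|w|^2\big(1-|\hat y|^2-|w|^2\big).$$

Both lie in $A$. Let $\phi_1=q$ and $\phi_2=G$, and let $\phi_3,\phi_4,\dots$ be the generators above. The ideal of their relations over $\mathbb Q[\pi]$ is finitely generated, say in degree at most $d'$. Append to the list all products of at most $d'$ of its members. The old relations then become linear, and each new member is the product of two shorter ones. We obtain generators $\phi_1,\dots,\phi_n$ whose relation ideal is generated by finitely many $\Gamma\in\mathbb Z[Y_1,\dots,Y_n,\pi]$ of degree at most two in $Y$.

All $\phi_i$ vanish when all variables except $\pi$ are zero, so $\Gamma(0,\pi)=0$. Let $C$ be the largest degree of the $\phi_i$ in these variables.

Now give $\pi$ a real value. Let $R_\pi=\mathbb R[a,b,y,a',b',y',w,z]$, and let $A_\pi\subset R_\pi$ be the common kernel of the specialized maps. Since $\Pi$ exhibits $A$ as a direct summand of the $\mathbb Q[\pi]$-module $R$, we have $A\otimes_{\mathbb Q[\pi]}\mathbb R=A_\pi$. So the specialized $\phi_i$ and $\Gamma$ are generators and defining relations of $A_\pi$, for every $\pi$.

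Finally, consider a polynomial in $\hat a,\hat b,\hat y,w$ alone, and write it as

$$h\equiv H_0(\hat a,\hat b,\hat y)+\sum_iw_iH_i(\hat a,\hat b,\hat y)\mod\langle w\rangle^2 .$$

Let $\mathcal D=a\partial_b-b\partial_a$. By the definition of the maps $\Lambda$, we have $h\in A_\pi$ if and only if

$$H_0(a,b,y)\text{ does not depend on }y,\quad\text{and}\quad\sum_iL_{ji}H_i=\kappa_j\,\mathcal DH_0\ \text{ for all }j.\tag{6}$$

*Step 2: the constraints.* We take $g_1=1-|X|^2$, $g_2=X_2$ and the equations

$$\eta^3\,\Gamma(X_1,X_2/\eta,\dots,X_n/\eta,\pi)=0 .$$

Their left sides are polynomials divisible by $\eta$, and $X=0$ is feasible. For $\eta=0$ the feasible set is a half ball and $f^*=-1$. Lemma 9(i) gives $X_1+1\in Q_2(\pi,\eta)$.

For $\eta>0$, define a homomorphism

$$\Phi:\mathbb R[X]\to A_\pi,\qquad X_1\mapsto q,\quad X_i\mapsto\eta\phi_i\ \ (i\ge2).$$

It is surjective, the equations generate its kernel, and $\deg\Phi(h)\le C\deg h$. Moreover, every $h\in A_\pi$ has a preimage of degree at most $\deg h$. To see this, expand $h=\sum_\mu h_\mu(a,b,y)\,\mu$ in fibre monomials. Then $h=\sum_\mu h_\mu\Pi\mu$, and $\Pi\mu$ is a product of at most $\deg\mu$ generators.

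*Step 3: certificates.* Let $\eta>0$, and write $\Sigma$ for the sums of squares in $R_\pi$. Suppose that $\omega\in\langle w,z\rangle$ and an integer $M\ge1$ satisfy

$$\hat a-\hat b\omega\in A_\pi,\qquad\hat b+\hat a\omega\in A_\pi,\qquad2M-\omega^2\in\Sigma+\Sigma\,\Phi(g_1)+\Sigma\,G.\tag{7}$$

Put $\chi(t)=(1-t/(2M))^M$. The polynomial $(1+t)\chi(t)^2$ equals $1$ modulo $t^2$. On $[0,2M]$ it is at most $(1+t)\exp(-t)\le1$. Thus

$$1=(1+t)\chi(t)^2+t^2\psi(t)$$

with a polynomial $\psi\ge0$ on $[0,2M]$. Substituting $t=\omega^2$ and multiplying by $q$ gives

$$q=\chi(\omega^2)^2\Big((\hat a-\hat b\omega)^2+(\hat b+\hat a\omega)^2\Big)+\Big((\hat a\omega^2)^2+(\hat b\omega^2)^2\Big)\psi(\omega^2).$$

By lemma 9(ii) and (7), $\psi(\omega^2)\in\Sigma+\Sigma\,\Phi(g_1)+\Sigma\,G$. Since $\omega^2R_\pi\subset A_\pi$, we obtain

$$q=\sigma_0+\sigma_1\Phi(g_1)+\sigma_2G,$$

where the $\sigma_i$ are sums of squares of elements of $A_\pi$.

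Lifting these elements as in step 2 gives $\tilde\sigma_i\in\Sigma[X]$ with

$$X_1-\tilde\sigma_0-\tilde\sigma_1g_1-\eta^{-1}\tilde\sigma_2g_2\in\ker\Phi .$$

Apply theorem 8, and write each multiplier of an equation as a difference of two squares. This shows $X_1\in Q_k(\pi,\eta)$. The order $k$ depends only on $M$, on $\deg\omega$ and on the degrees in the representation of $2M-\omega^2$.

We use two choices of $\omega$. The first is $\omega=\sum_j\kappa_jz_j$. Here

$$\Lambda_j\hat a=\kappa_jb=\Lambda_j(\hat b\omega),\qquad\Lambda_j\hat b=-\kappa_ja=-\Lambda_j(\hat a\omega),$$

and the $\Lambda_\gamma$ vanish on all four elements. So the first two conditions of (7) hold. The third holds for large $M$ by lemma 9(i), applied to a preimage of $\omega^2$. Hence $X_1\in Q_k(\pi,\eta)$ for some $k$. As $0$ is feasible, $f^*(\pi,\eta)=0$. This completes the proof of (i).

For (ii), let $v$ be a solution of (5) with degree and norm at most $D$, and take $\omega=\sum_iw_iv_i(\hat y)$. The first two conditions of (7) follow from (6), because $\mathcal Da=-b$ and $\mathcal Db=a$. For the third, note that

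$$1-|w|^2=(1-|w|^2)^2+|w|^2|\hat y|^2+G,\qquad|w|^2(1-|\hat y|^2)=|w|^4+G.$$

Together with lemma 9(i), this gives

$$1-|w|^2\hat y^{2\gamma}=(1-|w|^2)+|w|^2(1-\hat y^{2\gamma})\in\Sigma+\Sigma\,G .$$

By the Cauchy–Schwarz inequality, $D^2|w|^2\sum_{|\gamma|\le D}\hat y^{2\gamma}-\omega^2$ is a positive semi-definite quadratic form in the monomials $w_i\hat y^\gamma$. It therefore lies in $\Sigma$. Adding up, we get $2M-\omega^2\in\Sigma+\Sigma\,G$, where $M$ and all degrees are bounded in terms of $D$. This proves (ii).

*Step 4: the lower bound.* Suppose that (iii) fails for some $k$ and $\rho>-1$. Then there is a sequence of parameters $\pi$ with $\nu_{Ck}(\pi)\to\infty$, each of which satisfies $X_1-\rho\in T_k(\pi,\eta)$ for all $\eta\in(0,1]$. We take two limits, using the compactness argument familiar from Powers and Scheiderer (2001).

First fix one of these $\pi$. Applying $\Phi$ to the certificate gives

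$$q-\rho=\sigma_0+\sigma_1G_\eta+\sigma_2G+\sigma_3G_\eta G,\qquad G_\eta=1-q^2-\eta^2\sum_{i\ge2}\phi_i^2.\tag{8}$$

Each $\sigma_i$ is a sum of squares of elements $h\in A_\pi$ of degree at most $Ck$. After diagonalizing Gram matrices, we may assume that the number of squares does not depend on $\pi$ or $\eta$.

We use the linear coordinates $(\hat a,\hat b,\hat y,w)$ and $(a',b',y',z)$. In the space of the first group, fix a closed ball $\Omega$ on which $G_0=1-q^2$ and $G$ are positive. On the product of $\Omega$ with a unit ball, $G_\eta$ is bounded below by a positive constant for small $\eta$. By (8), all the polynomials $h$ stay bounded on this product as $\eta\to0$. So they converge along a subsequence. We obtain (8) for $\eta=0$, again with elements $h\in A_\pi$ of degree at most $Ck$.

Now $q$, $G_0$ and $G$ involve neither $\pi$ nor the second group of coordinates. Hence each $h$ is bounded on $\Omega\times\mathbb R^{2+N+J}$, by a constant independent of $\pi$. It follows that $h$ is a polynomial in $\hat a,\hat b,\hat y,w$ alone, and that its coefficients are bounded independently of $\pi$.

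So (6) applies to $h$. At any real point $(a,b)$ with $\mathcal DH_0(a,b)\ne0$, the polynomials $H_i(a,b,\cdot)/\mathcal DH_0(a,b)$ solve (5). Therefore

$$|\mathcal DH_0(a,b)|\le\frac{\text{const}}{\nu_{Ck}(\pi)}\qquad\text{for }a^2+b^2\le1 .$$

Now let $\pi$ run through a subsequence along which all the $h$ converge. In the limit, (8) still holds with $\eta=0$, and every $H_0$ is independent of $y$ and satisfies $\mathcal DH_0=0$. Being rotation invariant, $H_0$ is a polynomial in $a^2+b^2$. Setting $w=0$ therefore yields

$$q-\rho=s_0(q)+s_1(q)(1-q^2)$$

with univariate sums of squares $s_0,s_1$. Since $q$ takes infinitely many values, this is an identity in one variable. Evaluating it at $-1$ gives $-1-\rho\ge0$, a contradiction. $\square$

The next lemma provides one differential system that can run through any computable list of conditions.

**Lemma 11.** *For every $s$ there is a system (5) with parameters $\pi=(e,u_1,\dots,u_s)$ that has the following property. Given a computable sequence of pairs $\alpha_\ell,\beta_\ell\in\mathbb Z[u]$, where each $\beta_\ell$ is a monomial with coefficient one, one can compute $e\in\mathbb N$ such that for $u\in[0,1]^s$:*

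*(i) For all $\ell$ and $M$ there is $D$, independent of $u$, such that $|\beta_\ell(u)|\le M|\alpha_\ell(u)|$ implies $\nu_D(e,u)\le D$.*

*(ii) If $\nu_D(e,u)<\infty$, then $|\beta_\ell(u)|\le(D+1)\,\nu_D(e,u)\,|\alpha_\ell(u)|$ for some $\ell\le D$.*

*Proof.* Allowing repeated monomials, write

$$-\beta_\ell=(-1)^{\varsigma(\ell,0)}u^{\gamma(\ell,0)},\qquad\alpha_\ell=\sum_{j=1}^{n_\ell}(-1)^{\varsigma(\ell,j)}u^{\gamma(\ell,j)},$$

with $n_\ell\ge1$ and $\varsigma(\ell,j)\in\{0,1\}$. Let $W\subset\mathbb N^{6+s}$ be the computably enumerable set of all tuples

$$\mathbf t(\ell,j)=\big(\ell,\ j,\ \varsigma(\ell,j),\ \mathbf 1_{j=0},\ \mathbf 1_{1\le j<n_\ell},\ \mathbf 1_{j\ge2},\ \gamma(\ell,j)\big),\qquad0\le j\le n_\ell .$$

Take $N$, $U$ and $e$ from theorem 7. Only $e$ depends on the sequence. With the Euler operators $\vartheta_i=y_i\partial_{y_i}$, consider the following conditions on $v\in\mathbb R[y]$:

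$$\begin{aligned}U(e,\vartheta_1,\dots,\vartheta_N)\,v&=0,\\(\vartheta_4v)(1,\dots,1)&=1,\\ \big((y_2\vartheta_5-\vartheta_6)v\big)(y_1,y_2,1,\dots,1)&=0,\\ \big((1-2\vartheta_3)v\big)(y_1,1,1,1,1,1,u_1,\dots,u_s,1,\dots,1)&=0.\end{aligned}\tag{9}$$

Each of the last three says that an expression $Lv-\kappa$ vanishes after certain substitutions $y_i=t_i$, where $t_i\in\{1,u_1,\dots,u_s\}$. This is equivalent to an equation $Lv-\sum_i(y_i-t_i)v'_i=\kappa$ with new unknowns $v'_i$. So (9) becomes a system of the form (5). By polynomial division, the degrees and norms of the $v_i'$ can be bounded in terms of those of $v$, uniformly in $u\in[0,1]^s$.

Since $\vartheta_iy^{\mathbf n}=n_iy^{\mathbf n}$, the first line of (9) says that $v$ only contains monomials $y^{\mathbf n}$ with $U(e,\mathbf n)=0$. Every such $\mathbf n$ begins with a tuple $\mathbf t(\ell,j)$. Let $x_{\ell j}$ be the sum of the coefficients of $v$ whose exponents begin with $\mathbf t(\ell,j)$. The other three lines of (9) then say, in order,

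$$\sum_\ell x_{\ell0}=1,\qquad x_{\ell1}=\dots=x_{\ell n_\ell}\ \text{ for all }\ell,\qquad x_{\ell1}\alpha_\ell(u)=x_{\ell0}\beta_\ell(u)\ \text{ for all }\ell.\tag{10}$$

For (i), fix for each $j$ a zero $\mathbf n_j\in\mathbb N^N$ of $U(e,\cdot)$ that begins with $\mathbf t(\ell,j)$. Choose $x\in[-M,M]$ with $x\alpha_\ell(u)=\beta_\ell(u)$. Then $v=y^{\mathbf n_0}+x\sum_{j\ge1}y^{\mathbf n_j}$ satisfies (9), and its degree and norm are bounded in terms of $\ell$ and $M$.

For (ii), take a solution of degree at most $D$ and of least norm. Then $x_{\ell0}=0$ for $\ell>D$. By (10), some $\ell\le D$ has $|x_{\ell0}|\ge1/(D+1)$. Since $|x_{\ell1}|\le\nu_D(e,u)$, the last equation of (10) gives the claim. $\square$

It remains to express the inequalities $c_\ell(\theta)\ge0$ through the size of quotients $\alpha_\ell/\beta_\ell$. For this we store approximate square roots of many $c_\ell(\theta)$ in the single parameter $\xi$, as a nested radical.

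*Proof of theorem 2.* Take the system of lemma 11 with $s=r+2$ and $u=(\theta,\xi,\delta)$. Let $C$ and $g_1,\dots,g_m$ be given by lemma 10. They depend only on $r$.

Now let the sequence $(c_\ell)$ be given. After multiplying its members by positive rationals, we may assume $\|c_\ell\|\le1/2$. Put $\tilde c_\ell=c_{\lfloor\ell/C\rfloor}$, and define elements of $\mathbb Q[\theta,\xi,\delta,\delta^{-1}]$ by

$$\zeta_0=\xi,\qquad\zeta_{\ell+1}=\frac{\zeta_\ell^2-\tilde c_\ell(\theta)}{\delta}.$$

Clearing denominators, we compute integers $N_\ell\ge1$, polynomials $\alpha_\ell\in\mathbb Z[u]$ and positive powers $\beta_\ell$ of $\delta$ with

$$\alpha_\ell=N_\ell\,\beta_\ell\,\big(\zeta_\ell^2-\tilde c_\ell(\theta)\big).\tag{11}$$

Let $e$ be the value that lemma 11 assigns to these pairs.

Lemma 10(i) gives (c) and $0\le E_k\le1$ for $k\ge2$. It also shows that the error vanishes for $\eta=0$ and $k\ge 2$.

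To prove (b), let $Z\subset[0,1]^r\setminus F$ be compact. There are $\ell_0$ and $M$ such that every $\theta\in Z$ satisfies $\tilde c_\ell(\theta)\le-1/M$ for some $\ell\le\ell_0$. For this $\ell$ and all $\xi,\delta\in[0,1]$ we have

$$|\beta_\ell(u)|\le M|\alpha_\ell(u)| .$$

For $\delta>0$ this follows from (11), and for $\delta=0$ the left side is zero. By lemma 11(i), there is one $D$ with $\nu_D(e,u)\le D$ on all of $Z\times[0,1]^2$. Lemma 10(ii) now yields an order $k\ge2$ with $E_k=0$ on $Z$.

To finish (a), let $\theta\in F_k$ and $D=Ck$. Then $0\le\tilde c_\ell(\theta)\le1/2$ for all $\ell\le D$. For $0<\delta\le1/2$, define numbers in $[0,1]$ by the backward recursion

$$\xi_{D+1}=0,\qquad\xi_\ell=\sqrt{\tilde c_\ell(\theta)+\delta\,\xi_{\ell+1}}\quad(\ell=D,\dots,0).$$

At $u=(\theta,\xi_0,\delta)$ we have $\zeta_\ell=\xi_\ell$ for all $\ell\le D+1$. So (11) gives $|\alpha_\ell(u)|\le N_\ell\,\delta\,\beta_\ell(u)$ for $\ell\le D$, where $\beta_\ell(u)>0$. By lemma 11(ii),

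$$\nu_{Ck}(e,u)\ge\frac1{(D+1)\,\delta\,\max_{\ell\le D}N_\ell}.$$

The right side tends to infinity as $\delta\to0$. For any $\rho>-1$, lemma 10(iii) therefore provides $\delta>0$ and $\eta\in(0,1]$ with $f_k^*(u,\eta)\le\rho$, while $f^*(u,\eta)=0$. Hence $E_k(\theta)\ge-\rho$. Letting $\rho\to-1$ gives $E_k(\theta)=1$. $\square$

**Remark 12.** For undecidability alone, one parameter is enough. The conditions $U(e,\vartheta)v=0$ and $v(1,\dots,1)=1$ have a solution exactly when $U(e,\cdot)$ has a zero in $\mathbb N^N$, which is an undecidable property of $e$. For each $e$, lemma 10 turns them into a family with the single parameter $\eta\in[0,1]$. If a zero exists, then $\Delta_k=0$ for large $k$. Otherwise $\Delta_k=1$ for all $k\ge2$.

## 4 Conclusion

Compactness of the parameter set and a ball constraint do not imply uniform convergence of the sum of squares relaxations. When uniform convergence holds, it implies no rate, and no algorithm can recognize it. All this remains true when each member of the family is solved exactly at a finite order. Continuity of the optimal value is a sufficient condition, and under strict feasibility it is also necessary.

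Our examples inherit a large number of variables from a universal Diophantine equation. We do not know the least dimension in which slow uniform convergence occurs, or whether it can occur with a single parameter.
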